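# Where Does GIPO Stop? Exact Trust Regions under Unlimited Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

GIPO replaces PPO's clipping by a Gaussian weight in the log importance ratio, so that no replayed sample is ever switched off. We ask where the learner goes if one behavior policy is replayed forever. For Gaussian policies with fixed covariance and concave advantages, we prove that the KL divergence never exceeds the positive root $\kappa(\sigma)\in(\sigma/\sqrt2,\sigma)$ of an explicit cubic, where $\sigma$ is the damping scale. This radius is exact, and it is independent of the dimension, the reward scale and the training time. For Advantage-Aware GIPO with scales up to $0.1$ there is a dichotomy. If $\sigma_{\rm neg}\le\sigma_{\rm pos}$, the worst-case divergence is $\Theta(\sigma_{\rm pos})$. If $\sigma_{\rm neg}$ is larger by any amount, it is infinite, and the return can tend to $-\infty$. We also identify the stopping point as an over-relaxed proximal step. On single-input linear quadratic regulators, fully trained GIPO preserves stability and converges to the optimal controller for every $\sigma$.

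## 1 Introduction

When interaction is expensive, policy optimization takes many gradient steps on old data. TRPO limits the resulting drift by an explicit KL constraint (Schulman et al., 2015). PPO and its successors instead modify each sample's importance ratio (Schulman et al., 2017). GIPO (Lu et al., 2026) multiplies the ratio $\rho$ by the detached weight $\exp(-\log^2\rho/2\sigma^2)$, which its authors interpret as an implicit, tunable constraint on the update.

Existing analysis does not determine this constraint. The performance bound of Lu et al. (2026, Theorem 5.2) takes the divergence between behavior and learner as an input. Their bound on the gradient multiplier limits one step, but not the sum of many. Since the weight never vanishes, one might expect the learner to drift indefinitely.

We therefore ask whether GIPO stops on its own, how far away it stops, and whether it stops at a good policy. The answer comes from a conjugacy. For Gaussian policies the log-ratio is affine in the action, so the trusted actions are again Gaussian, with their center between the behavior policy and the learner. Once the learner has passed these actions, they pull it back.

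Our contributions are the following.

- **An exact trust region.** We find the smallest KL ball that contains the GIPO trajectory for every concave advantage in every dimension (Theorem 5.1). Its radius is linear in $\sigma$, whereas the usual second-order heuristic suggests $\sigma^2/2$.
- **A dichotomy for Advantage-Aware GIPO.** A uniform trust region exists whenever $\sigma_{\rm neg}\le\sigma_{\rm pos}$. For scales up to $0.1$ this condition is also necessary (Theorem 5.3).
- **Convergence without early stopping.** We characterize the stopping point and prove convergence for centrally symmetric concave rewards (Theorem 5.4) and single-input linear quadratic control (Theorem 6.1).

Except for Corollary 5.5, the results concern the expected gradient under one behavior policy.

## 2 Related Work

Earlier work on policy drift asks either whether ratio control implies a trust region, or how negative samples destabilize replay.

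### 2.1 Ratio Control and Trust Regions

Wang et al. (2019) show that PPO need not keep ratios in the clipping range, and that bounding a sampled ratio does not bound the KL divergence. Sun et al. (2022) replace clipping by early stopping. Bounds of order $\epsilon^2/2$, as in Oh et al. (2026), assume that every ratio lies in $[1-\epsilon,1+\epsilon]$. No two distinct Gaussians satisfy that assumption. Recent convergence analyses control drift within a batch through step sizes or KL conditions (Doering et al., 2026; Su et al., 2026).

We assume nothing about the ratios or the training time, and use concavity of the advantage instead.

### 2.2 Asymmetric Damping of Stale Samples

SAPO (Gao et al., 2025), tapered REINFORCE (Le Roux et al., 2025) and asymmetric REINFORCE (Arnal et al., 2025) all argue for weakening negative off-policy updates.

The closest result is that of Huo et al. (2026), who also study unlimited reuse with fixed-covariance Gaussian policies. They show that untapered updates diverge when negative mass dominates. By an inward-drift argument, they prove ultimate boundedness when only the negative samples are tapered. Their radius depends on the data, and their restoring force comes from undamped positive samples.

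GIPO damps both signs, so that force is unavailable. Our radius is uniform over problems and exact. In our divergence example, positive and negative masses are equal and both are tapered.

## 3 Preliminaries

This section fixes the policy class and defines the radius that we compute.

### 3.1 Gaussian Policies and Concave Advantages

Fix a state. The behavior policy and the learner are Gaussian with a common covariance. After an affine change of the action $x\in\mathbb R^d$, they are $\mu=\mathcal N(0,I)$ and $\pi_\theta=\mathcal N(\theta,I)$. Write
$$r=|\theta|,\qquad K=D_{\rm KL}(\mu\|\pi_\theta)=r^2/2,\qquad L=\log\rho=\theta\cdot x-K .$$

A **concave advantage** is a concave function $A:\mathbb R^d\to\mathbb R$ with $A\in L^2(\mu)$ and $\mathbb E_\mu A=0$. Thus $A=Q-\mathbb E_\mu Q$ for an action value $Q$ that is concave in the action. The return is $J(\theta)=\mathbb E_{\pi_\theta}Q$.

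We write $A^\pm=\max(\pm A,0)$. Throughout, $X$ is a standard normal scalar with density $\phi$ and distribution function $\Phi$.

### 3.2 GIPO under Unlimited Replay

Let $w_\sigma(L)=e^{-L^2/2\sigma^2}$ and $M_\sigma(L)=e^Lw_\sigma(L)$. We omit the numerical clamp of Lu et al. (2026). With scales $\sigma_+=\sigma_{\rm pos}$ and $\sigma_-=\sigma_{\rm neg}$, the expected GIPO update is
$$\mathbb E_\mu\big[(M_{\sigma_+}(L)A^+-M_{\sigma_-}(L)A^-)(x-\theta)\big].$$
Standard GIPO has $\sigma_+=\sigma_-=\sigma$. Integrating the multiplier, a standard device (see, e.g., Liu et al., 2026), shows that the update is the gradient of the **gain**
$$G(\theta)=\mathbb E_\mu\big[F_{\sigma_+}(L)A^+-F_{\sigma_-}(L)A^-\big],\qquad F_\sigma(L)=\int_0^LM_\sigma(\ell)\,d\ell .$$

We have $G(0)=0$ and $\nabla G(0)=\nabla J(0)$. The function $M_\sigma$ and its derivatives are bounded. Hence $G$ is smooth, its Hessian on each ball is at most a constant times $\|A\|_{L^2}$, and the flow
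$$\dot\theta_t=\nabla G(\theta_t),\qquad\theta_0=0\tag{1}$$
exists for all time. In the original coordinates, (1) is natural gradient flow on the mean.

The **replay radius** $\mathcal K(\sigma_+,\sigma_-)$ is the supremum of $K(\theta_t)$ over all times, dimensions and concave advantages.

An **endpoint** is a point with $\nabla G=0$ and $G>0$. This notion does not depend on the optimizer. If $\nabla J(0)\ne0$ and the flow is bounded, all its limit points are endpoints. If $\nabla J(0)=0$, the behavior mean is already optimal.

## 4 The Geometry of the Gaussian Trust Weight

We first reduce the radial motion of the learner to one dimension.

### 4.1 Trusted Actions Are Gaussian

For $\theta=ru$ with $|u|=1$ and $r>0$, define
$$v=\frac{\sigma^2}{\sigma^2+r^2},\qquad\lambda=\frac{1+v}2,\qquad m=\lambda r,\qquad Z=\sqrt v\,\exp\Big(-\frac{K^2}{2(\sigma^2+r^2)}\Big).$$
For $f\in L^2(\phi)$, put $\bar f(y)=\mathbb Ef(y+\sqrt vX)$ and
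$$G_\sigma[f]=\mathbb E[f(X)F_\sigma(rX-K)],\qquad R_\sigma[f]=\mathbb E[(X-r)f(X)M_\sigma(rX-K)].$$

The marginal $a(y)=\mathbb E_\mu[A\mid u\cdot x=y]$ is concave and centered. For standard GIPO, $G(\theta)=G_\sigma[a]$ and $u\cdot\nabla G(\theta)=R_\sigma[a]$.

**Lemma 4.1 (Gaussian tilting).** *The measure $M_\sigma(L)\,d\mu$ equals $Z$ times $\mathcal N(\lambda\theta,V)$, where $V=I-(1-v)uu^\top$. Consequently,*
$$R_\sigma[f]=Z\big(v\bar f'(m)-(r-m)\bar f(m)\big).\tag{2}$$

*Proof.* Only the coordinate $y=u\cdot x$ is reweighted. Completing the square gives
$$(y-r)^2+\frac{r^2}{\sigma^2}\Big(y-\frac r2\Big)^2=\frac{(y-m)^2}{v}+\frac{K^2}{\sigma^2+r^2},$$
which is the first claim. For (2), split $y-r=(y-m)-(r-m)$ and use $\mathbb E[(Y-m)f(Y)]=v\bar f'(m)$ for $Y\sim\mathcal N(m,v)$. ∎

### 4.2 A Restoring Force

For the linear advantage $A=u\cdot x$, the product of advantage and radial score is $(L^2-K^2)/r^2$. Every sample with $|L|<K$ therefore pulls inward. Trusted samples have $|L|$ of order $\sigma$, which explains why the radius is linear in $\sigma$.

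Precisely, (2) gives the radial velocity $-ZD_\sigma(K)$, where
$$D_\sigma(K)=m(r-m)-v=\tfrac12(1-v^2)K-v .$$
This function increases strictly from $-1$ to $\infty$ and is at most $r^2/4$. Its unique zero $\kappa=\kappa(\sigma)$ satisfies
$$2\kappa^2(\sigma^2+\kappa)=\sigma^2(\sigma^2+2\kappa).\tag{3}$$
Equation (3) implies $\sigma/\sqrt2<\kappa<\sigma$. At the scales used by Lu et al. (2026), the values are as follows.

| $\sigma$ | 0.2 | 0.5 | 1.0 |
|---|---|---|---|
| KL radius $\kappa(\sigma)$ | 0.191 | 0.453 | 0.855 |
| Mean shift, in standard deviations | 0.62 | 0.95 | 1.31 |

## 5 Theory Foundation

We now show that the linear advantage is the worst case for standard GIPO, and then treat unequal scales. Proofs are in Appendix A.

### 5.1 The Exact Trust Region of GIPO

**Theorem 5.1 (Exact replay radius).** *For standard GIPO and every concave advantage,*
$$\theta\cdot\nabla G(\theta)\le-D_\sigma(K)\,G(\theta)\qquad\text{whenever }K\ge\kappa(\sigma).\tag{4}$$
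*The ball $\{K\le\kappa(\sigma)\}$ is forward invariant and contains every endpoint. Moreover,*
$$\mathcal K(\sigma,\sigma)=\kappa(\sigma).$$

The same ball works for all concave advantages, so the critic may be replaced by another concave, centered one during training. In an MDP with concave action values and a separate mean at each state, the theorem gives $D^{\max}_{\rm KL}(\mu,\pi_\theta)\le\kappa(\sigma)$. This bounds the quantity $\delta$ left free in Theorem 5.2 of Lu et al. (2026).

### 5.2 A Dichotomy for Advantage-Aware GIPO

With unequal scales, the update also depends on the marginal of $A^+$, which is not concave. The following growth bound replaces concavity.

**Lemma 5.2 (Positive advantage grows at most linearly).** *For a concave advantage and a unit vector $u$, let $p(y)=\mathbb E_\mu[A^+\mid u\cdot x=y]$. Then $p(y)/y$ is nonincreasing on $(0,\infty)$.*

Define
$$\bar\kappa(\sigma)=\sigma\sqrt{6+3\sigma^2+\sigma^4/8}\;\exp\Big(\frac{\sigma^2}{16}+\frac{\sigma}{\sqrt{2\pi}}\Big).$$

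**Theorem 5.3 (The order of the scales decides stability).**

1. *If $0<\sigma_-\le\sigma_+$, then $\mathcal K(\sigma_+,\sigma_-)\le\bar\kappa(\sigma_+)$, and every endpoint has $K<\bar\kappa(\sigma_+)$. If also $\sigma_+\le1$, then*
$$\sigma_+/2\le\mathcal K(\sigma_+,\sigma_-)\le5\sigma_+ .$$
2. *If $0<\sigma_+<\sigma_-\le0.1$, then $\mathcal K(\sigma_+,\sigma_-)=\infty$. Specifically, for*
$$Q(x_1,x_2)=-2(\sigma_--\sigma_+)\operatorname{dist}(x_1,[0,3])-|x_2|,\tag{5}$$
*the flow (1) has $K(\theta_t)\to\infty$ and $J(\theta_t)\to-\infty$.*

All Advantage-Aware configurations reported by Lu et al. (2026) fall under part 1. In (5), the second coordinate mixes both signs of the advantage into every level set of the ratio. The wider window admits more negative samples, and their repulsion keeps the learner moving.

### 5.3 The Stopping Point

**Theorem 5.4 (Over-relaxed proximal step).** *Let $\theta$ be an endpoint of standard GIPO for a concave advantage. Let $\bar A$ be $A$ convolved with $\mathcal N(0,V)$, with $V$ and $\lambda$ evaluated at $\theta$. Then, for some $\eta>0$,*
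$$\theta=\frac1\lambda\,\arg\max_y\Big\{\bar A(y)-\frac{|y|^2}{2\eta}\Big\},\qquad 1<\frac1\lambda<2.$$

*Suppose further that $Q$ has polynomial growth and is centrally symmetric about a point $x^\star$. Generate means $y_0,y_1,\dots$ by replaying $\mathcal N(y_j,I)$ to any endpoint, staying put if $y_j$ is optimal. Then, for every $\sigma>0$,*
$$|y_{j+1}-x^\star|^2\le|y_j-x^\star|^2-\frac{\sigma}{\sigma+2}|y_{j+1}-y_j|^2,\qquad\sum_j\big(J(x^\star)-J(y_j)\big)^2<\infty .$$

Relaxed proximal iterations are stable for factors below two (Eckstein and Bertsekas, 1992). Here that condition comes from GIPO's log-space symmetry. The weight is centered on the hyperplane halfway between the two means, which gives $\lambda>1/2$.

The theorem covers quadratic and norm tracking costs. It also covers (5), so standard GIPO solves the problem on which reversed scales diverge.

### 5.4 Finite-Sample Control of the Radius

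The radius persists when training time tends to infinity before the sample size does.

**Corollary 5.5.** *Let $A$ be a concave advantage with $\nabla J(0)\ne0$. Let $\hat\theta^N_t$ solve (1) with the expectation replaced by an average over $N$ independent actions from $\mu$. Almost surely,*
$$\limsup_{N\to\infty}\ \sup_{t\ge0}K(\hat\theta^N_t)\le\kappa(\sigma)$$
*for standard GIPO. The same holds with $\bar\kappa(\sigma_+)$ when $\sigma_-\le\sigma_+$.*

## 6 Analytic Case Studies

We next consider a sequential problem with shared parameters, other ratio weights, and the role of the assumptions.

### 6.1 Linear Quadratic Control

Let $s'=Ts+ba+\xi$, with a scalar action $a$, states of any dimension, and noise $\xi\sim\mathcal N(0,W)$. The goal is to minimize the long-run average of $s^\top Us+\varrho a^2$, where $U,W\succ0$ and $\varrho>0$. After rescaling the action, policies are $\mathcal N(k^\top s,1)$.

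For a stabilizing feedback $k$, put $T_k=T+bk^\top$ and
$$P=U+\varrho kk^\top+T_k^\top PT_k,\qquad h=\varrho+b^\top Pb,\qquad\hat k=-T^\top Pb/h .$$
The map $k\mapsto\hat k$ is exact policy iteration (Hewer, 1971).

One GIPO round averages the gain over the stationary state distribution of $k$, using the exact advantage of $k$. It then moves to any endpoint $k'$ of this average.

**Theorem 6.1 (Stability for every damping scale).** *For every $\sigma>0$ and every stabilizing, nonoptimal $k$, endpoints exist. Each has the form*
$$k'=k+t(\hat k-k),\qquad0<t<2/\sqrt3,$$
*is stabilizing, and has strictly smaller cost. Repeated rounds converge to the optimal feedback, with a locally quadratic rate.*

The policy gradient guarantees of Fazel et al. (2018) for this problem restrict the size of each update. Here the surrogate is optimized to stationarity, and $\sigma$ need not depend on the system.

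### 6.2 Other Weights and PPO-Clip

The absence of an outward force at the critical radius extends to other weights.

**Proposition 6.2.** *Let $w:\mathbb R\to[0,1]$ be log-concave and positive on an interval. Suppose $K>0$ satisfies*
$$\int(L^2-K^2)\,w(L)\,e^{L/2-L^2/4K}\,dL=0.\tag{6}$$
*For every concave advantage, the update $\mathbb E_\mu[w(L)e^LA(x)(x-\theta)]$ has a nonpositive radial component on the sphere $|\theta|^2=2K$. Equality holds for $A=\theta\cdot x$.*

*The same holds for the PPO-Clip update if $w$ is the indicator of $[\log(1-\epsilon),\log(1+\epsilon)]$ and $K\le\log(1+\epsilon)$. For small $\epsilon$ there is such a root, with $K=(1+o(1))\epsilon/\sqrt3$.*

### 6.3 The Role of the Assumptions

**Concavity.** Take the sparse reward $Q=\mathbf 1\{x>c\}$ with $d=1$ and $c>0$. The update at $\theta=r$ is
$$\mathbb E_\mu[M_\sigma(L)(x-r)\mathbf 1\{x>c\}]+\Phi(-c)Z(r-m).$$
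It is positive for $0\le r\le c$. The divergence therefore exceeds $c^2/2$ for every $\sigma$.

**The baseline.** Take $Q=x$, but continually recenter it under the learner, so that $A=x-\theta$. The update $\mathbb E_\mu[M_\sigma(L)(x-\theta)^2]$ is always positive, and $\theta_t\to\infty$.

## 7 Conclusion and Future Work

For fixed-covariance Gaussian policies and concave advantages, GIPO enforces a hard trust region even though its weight never vanishes. The radius is the root of (3). At small scales, a trust region survives unequal damping exactly when negative samples are damped at least as strongly as positive ones.

Our results do not cover learned covariances, buffers that mix behavior policies, neural parameter sharing, or multi-input regulators. The threshold $0.1$ in Theorem 5.3 is not optimized, and reversed scales above it remain open.

## Impact Statement

This work is theoretical. Its guarantees rely on the stated model and do not certify the safety of a deployed controller.

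## Appendix A: Additional Proofs

In one-dimensional integrals, $L$ denotes $ry-K$.

### A.1 Proof of Theorem 5.1

**Step 1: Concavity.** The function $\bar a$ is concave, and Jensen's inequality gives
$$\bar a(0)\ge\mathbb E\,\bar a(\sqrt{1-v}\,X)=\mathbb E\,a(X)=0.$$
Hence $\bar a(y)/y$ is nonincreasing for $y>0$. With $\zeta=\bar a(m)/m$, we get $\bar a'(m)\le\zeta$ and $\bar a(y)\le\zeta y$ for $y\ge m$. By (2),
$$R_\sigma[a]\le-Z\zeta D_\sigma(K).\tag{7}$$

**Step 2: The gain.** Up to an additive constant, $F_\sigma(L)=\int_0^\infty M_\sigma(L-c)\,dc$, and this integral is bounded in $L$.

The ratio $M_\sigma(L-c)/M_\sigma(L)$ is proportional to $e^{cry/\sigma^2}$. By Lemma 4.1, $M_\sigma(L-c)\phi(y)$ is therefore a positive multiple $Z_c$ of the $\mathcal N(m_c,v)$ density, where $m_c=m+cvr/\sigma^2\ge m$.

For centered $f$, Fubini's theorem gives $G_\sigma[f]=\int_0^\infty Z_c\bar f(m_c)\,dc$. Applying this to $a$ and to the identity function yields
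$$G_\sigma[a]\le\zeta\int_0^\infty Z_cm_c\,dc=\zeta\,\mathbb E[XF_\sigma(rX-K)]=\zeta rZ.\tag{8}$$
The last equality is Gaussian integration by parts. When $D_\sigma(K)\ge0$, inequalities (7) and (8) give (4).

**Step 3: Invariance.** Let $r_\star=\sqrt{2\kappa}$. By (4), the radial velocity is nonpositive at $r=r_\star$. Since $\nabla G$ is locally Lipschitz, $\dot r\le\Lambda(r-r_\star)$ just outside the ball, for some constant $\Lambda$. Grönwall's inequality shows that no trajectory leaves.

Outside the ball, $D_\sigma(K)>0$. There (4) excludes stationary points with $G>0$.

**Step 4: Sharpness.** For $d=1$ and $A=x$, the flow is $\dot r=-ZD_\sigma(K)$. It increases to $r_\star$. ∎

### A.2 Proof of Lemma 5.2

We use Prékopa's theorem (1973): integrating a log-concave function over some of its variables gives a log-concave function of the others.

Write $x=(y,z)$, with $z$ standard normal on $u^\perp$. Fix $y_1>0$, put $c=p(y_1)/y_1$, and define
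$$H(y)=\mathbb E_z\big(A(y,z)+c(y_1-y)\big)^+ .$$
This is finite because $A$ has an affine majorant. The positive part of a concave function is log-concave, so $H$ is log-concave.

Jensen's inequality gives $a(0)\ge0$. Therefore
$$H(0)\ge a(0)+cy_1\ge p(y_1)=H(y_1),$$
and so $H\ge cy_1$ on $[0,y_1]$. On that interval we also have $H(y)\le p(y)+c(y_1-y)$. Combining the two gives $p(y)\ge cy$. ∎

### A.3 Proof of Theorem 5.3, Part 1

Fix $\theta$ with $K\ge\bar\kappa(\sigma_+)$, and let $D=D_{\sigma_-}(K)$. Since $K>\sigma_-$, we have $0<D\le r^2/4$. We prove
$$\theta\cdot\nabla G\le-DG.\tag{9}$$

**Step 1: Decomposition.** Using $A^-=A^+-A$, write
$$G=G_{\sigma_-}[a]+G_\Delta,\qquad u\cdot\nabla G=R_{\sigma_-}[a]+R_\Delta,$$
where $G_\Delta=G_{\sigma_+}[p]-G_{\sigma_-}[p]$ and $R_\Delta=R_{\sigma_+}[p]-R_{\sigma_-}[p]$. The first terms satisfy (9) by Theorem 5.1. It remains to show $R_\Delta+(D/r)G_\Delta\le0$.

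**Step 2: Removing the advantage.** Put
$$\Delta=w_{\sigma_+}-w_{\sigma_-}\ge0,\qquad \nu(y)=\Delta(L)e^L\phi(y),\qquad q(y)=p(y)/y.$$
Discarding the nonpositive contribution of $y<0$ gives
$$R_\Delta\le\int_0^\infty y(y-r)\,q\,\nu\,dy.$$

In $G_\Delta$, the region $y<r/2$ contributes nonpositively. Lemma 5.2 gives $\int_y^\infty p\phi\le q(y)\phi(y)$ for $y>0$. By Fubini's theorem,
$$G_\Delta\le r\int_{r/2}^\infty\Delta(L)e^L\Big(\int_y^\infty p\phi\Big)dy\le r\int_{r/2}^\infty q\,\nu\,dy .$$

Let $\chi(y)=y(y-r)+\frac{r^2}4\mathbf 1\{y>r/2\}$. It is negative on $(0,r/2]$ and nonnegative elsewhere. Since $q$ is nonnegative and nonincreasing,
$$R_\Delta+\frac DrG_\Delta\le\int_0^\infty\chi q\nu\le q(r/2)\int_0^\infty\chi\nu\le q(r/2)\int_{\mathbb R}\chi\nu .$$

**Step 3: A Gaussian moment bound.** We have
$$r^2\chi=L^2-K^2\mathbf 1\{L\le0\},\qquad e^L\phi(y)\propto e^{L/2-L^2/4K},\qquad\Delta=\int_{\sigma_-}^{\sigma_+}s^{-3}L^2w_s\,ds .$$
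Fix $s$ and define $\tau$ by $\tau^{-2}=s^{-2}+(2K)^{-1}$, so that $\tau\le\sigma_+$. The contribution of $s$ to $\int\chi\nu$ has the sign of
$$\tau^2\,\mathbb E[X^4e^{\tau X/2}]-K^2\,\mathbb E[X^2e^{\tau X/2};X\le0].$$

The first expectation equals $e^{\tau^2/8}(3+3\tau^2/2+\tau^4/16)$. Jensen's inequality under the density $y^2\phi(y)$, with $\mathbb E|X|^3=2\sqrt{2/\pi}$, bounds the second below by $\frac12e^{-\tau\sqrt{2/\pi}}$. The difference is nonpositive because $K\ge\bar\kappa(\tau)$. This proves (9).

**Step 4: Upper bound.** A nonconstant trajectory has $G(\theta_t)>0$ for $t>0$. At a first visit to $K=\bar\kappa(\sigma_+)$, its radial velocity would be nonnegative, contradicting (9). Inequality (9) also excludes endpoints with $K\ge\bar\kappa(\sigma_+)$. Finally, $\bar\kappa(\sigma)/\sigma$ is increasing and $\bar\kappa(1)<5$.

**Step 5: Lower bound.** Take $d=1$ and $A=x$. Let $f(y)=y(y-r)$, and let $Y\sim\mathcal N(m,v)$ at scale $\sigma_+$. Samples with negative advantage push outward, so $\dot r\ge Z\,\mathbb E[f(Y);Y>0]$.

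The function $f$ is symmetric about $r/2$, and $m\ge r/2$. Hence $\mathbb E[f(Y);Y>r]\ge\frac12\mathbb Ef^+(Y)$. Using $f^-\le r^2/4$ and $\mathbb Ef(Y)\ge v-r^2/4$, we get
$$\dot r/Z\ge\tfrac12\big(\mathbb Ef(Y)-\mathbb Ef^-(Y)\big)\ge\tfrac12(v-K).$$
This is positive when $K<\sigma_+/2$ and $\sigma_+\le1$. ∎

### A.4 Proof of Theorem 5.3, Part 2

Let $\delta=\sigma_--\sigma_+$. The advantage of (5) is $2\delta f(x_1)+B$, where
$$f(y)=f_0-\operatorname{dist}(y,[0,3]),\qquad B=\sqrt{2/\pi}-|x_2|.$$
The formula $\mathbb E(X-c)^+=\phi(c)-c\Phi(-c)$ gives
$$f_0=\mathbb E\operatorname{dist}(X,[0,3])<0.4,\qquad n_0:=\mathbb EB^+=\mathbb EB^-\in(0.24,0.25).$$

By symmetry, the axis $\theta=(r,0)$ is invariant. We show that the velocity $g(r)$ along it is positive for all $r\ge0$. Then $r_t\to\infty$, and hence $J(\theta_t)\to-\infty$.

**Step 1: The velocity.** Let $p(y)=\mathbb E(2\delta f(y)+B)^+$ and $n(y)=\mathbb E(2\delta f(y)+B)^-$. Subscripts indicate the damping scale, and $C_s=Z_s(r-m_s)$. Smooth $p$ at scale $\sigma_+$ and $n$ at scale $\sigma_-$. By (2),
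$$g=S+C_-\bar n(m_-)-C_+\bar p(m_+),\qquad S=Z_+v_+\bar p'(m_+)-Z_-v_-\bar n'(m_-).$$

We have $p\le p(0)$ and $n\ge n(0)$. Also $n(0)\le n_0\le p(0)$ and $p(0)-n(0)=2\delta f_0$. Hence
$$g\ge S+n_0(C_--C_+)-0.8\,\delta\max(C_+,C_-).$$

Put $v=v_-$ and $E=\exp\big(-K^2/(2\sigma_-^2+2r^2)\big)$. For $s\le\sigma_-$ we have $v_s\le v$ and $C_s\le Ec_s$, with equality at $s=\sigma_-$. Here
$$c_s=\tfrac s2(1-v_s)^{3/2}\le0.05,\qquad\partial_sc_s=\psi(v_s),\qquad\psi(z)=\tfrac12(1-3z)(1-z)^{3/2}.$$
Therefore
$$\frac gE\ge\frac SE+n_0\int_{\sigma_+}^{\sigma_-}\psi(v_s)\,ds-0.04\,\delta.\tag{10}$$

The functions $p$ and $-n$ are $2\delta$-Lipschitz, symmetric about $3/2$, and nondecreasing to its left. Both terms of $S$ are therefore nonnegative when $r\le3/2$.

**Step 2: The case $v\le1/6$.** Here $\psi(v_s)\ge\psi(1/6)>0.19$. If $r\le3/2$, then $S\ge0$. Otherwise $\sqrt v\le1/15$, and $S/E\ge-4\delta v^{3/2}\ge-0.002\,\delta$. In both cases (10) gives $g/E\ge0.003\,\delta$.

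**Step 3: The case $v>1/6$.** Let $c=\frac12(2/3)^{3/2}$. Considering $z\le1/3$ and $z\ge1/3$ separately gives $\psi(z)\ge c(1-3z)$. Since $3cz-z^{3/2}\le4c^3$ and $c-4c^3>0.19$,
$$\psi(v_s)\ge0.19-v^{3/2}.\tag{11}$$

In this case $r<0.23$, and
$$\frac{m_-}{\sqrt v}=\sigma_-\frac{(1+v)\sqrt{1-v}}{2v}<0.32 .$$
Thus $Y\sim\mathcal N(m_-,v)$ satisfies $\Pr(Y<0)>0.37$ and $\Pr(Y>3)<0.003$.

For $y<0$ we have $-n'(y)\ge2\delta\Pr(|X|>0.88)>0.37\cdot2\delta$. The derivative vanishes on $(0,3)$, and $-n'\ge-2\delta$ beyond. Consequently,
$$-\bar n'(m_-)\ge2\delta\,(0.37^2-0.003)>\delta/4>n_0\delta .$$

So $S/E\ge n_0\delta v^{3/2}$, which offsets the last term of (11) in (10). Again $g/E\ge0.003\,\delta$. This bound extends to $r=0$ by continuity. ∎

### A.5 Proof of Theorem 5.4

**Step 1: Stationarity.** Lemma 4.1 gives
$$\nabla G(\theta)=Z\big(V\nabla\bar A(\lambda\theta)-(1-\lambda)\bar a(m)\theta\big).$$
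At an endpoint, (8) implies $\bar a(m)>0$. Since $V\theta=v\theta$, stationarity becomes
$$\nabla\bar A(\lambda\theta)=\frac{\lambda\theta}\eta,\qquad\eta=\frac{\lambda v}{(1-\lambda)\bar a(m)}>0 .$$
This is the optimality condition of the stated concave problem.

**Step 2: Distance to the optimum.** Put $\theta=y_{j+1}-y_j$ and $z=x^\star-y_j$. The function $\bar A$ is concave and symmetric about $z$, so $z$ maximizes it. Hence $\nabla\bar A(\lambda\theta)\cdot(z-\lambda\theta)\ge0$, which means $\theta\cdot z\ge\lambda r^2$. It follows that
$$|z-\theta|^2\le|z|^2-(2\lambda-1)r^2=|z|^2-vr^2.$$
Theorem 5.1 gives $r^2<2\sigma$, so $v>\sigma/(\sigma+2)$.

**Step 3: Convergence.** By Step 2, the means are bounded and $\sum_j|y_{j+1}-y_j|^2<\infty$. The advantages of all rounds therefore have bounded $L^2$ norms. Their fields $\nabla G_j$ share a Lipschitz constant $\Lambda$ on the trust region. Since $\nabla G_j$ vanishes at the endpoint,
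$$|\nabla J(y_j)|=|\nabla G_j(0)|\le\Lambda|y_{j+1}-y_j|.$$
Concavity now gives $0\le J(x^\star)-J(y_j)\le\Lambda|y_0-x^\star|\,|y_{j+1}-y_j|$. ∎

### A.6 Proof of Corollary 5.5

Fix a rational $K_1$ above the claimed radius. On the ball $\{K\le K_1\}$, the sample gain and its gradient are continuous in $\theta$ and have an integrable envelope. By the uniform law of large numbers, $\hat G\to G$ and $\nabla\hat G\to\nabla G$ uniformly there, almost surely.

Choose $c>0$ and $0<r_0<\sqrt{2K_1}$ with $|\nabla G|\ge2c$ on $\{|\theta|\le r_0\}$. Along the empirical flow, $\frac{d}{dt}\hat G=|\nabla\hat G|\,|\dot\theta|$. For large $N$, a trajectory that has reached radius $r_0$ therefore has $\hat G\ge cr_0$ from then on.

At a first visit to $K=K_1$, inequality (4) or (9) would give $\theta\cdot\nabla\hat G\le-Dcr_0+o(1)<0$, with a fixed $D>0$. This is impossible at a first visit. ∎

### A.7 Proof of Theorem 6.1

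**Step 1: Direction.** Let $S\succ0$ be the stationary state covariance, and put $\beta=S^{1/2}(k'-k)$ and $\gamma=S^{1/2}(\hat k-k)$.

At state $s$, the mean shift is $\theta=(k'-k)^\top s$. The advantage is $h(2cx-x^2+1)$, where $c=(\hat k-k)^\top s$. Gaussian integration by parts and Lemma 4.1 give the gain $hZ(2c\theta-\lambda\theta^2)$.

The pair $(c,\theta)$ is jointly Gaussian and centered, so the averaged gain is
$$\mathcal G(\beta)=h\,\mathbb E\Big[Zr^2\Big(\frac{2\gamma\cdot\beta}{|\beta|^2}-\lambda\Big)\Big],\qquad r=|\beta||X|.$$
It tends to zero at infinity and has gradient $2h\gamma\ne0$ at the origin. Its maximum is therefore an endpoint.

At any endpoint, $\mathcal G>0$ forces $\gamma\cdot\beta>0$. Vanishing of the tangential derivative then forces $\beta=t\gamma$ with $t>0$.

**Step 2: Length.** Write $\langle\cdot\rangle$ for the normalized average with weight $Zr^2$. Positivity of the gain says $\langle2/t-\lambda\rangle>0$. At a state with $\theta>0$, apply (2) with $\bar a(y)=h(2cy-y^2+1-v)$ and $c=r/t$; states with $\theta<0$ are symmetric. Radial stationarity becomes
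$$\frac2t\langle v\rangle=\Big\langle\frac{1+3v^2}2\Big\rangle+\Big\langle\frac{(1-v^2)r^2}4\Big(\frac2t-\lambda\Big)\Big\rangle.\tag{12}$$

Both factors in the last average increase with $r$ and have positive mean. Increasing functions of one variable have nonnegative covariance, so this average is positive. Since $(1+3v^2)/2\ge\sqrt3\,v$, we obtain $2/t>\sqrt3$.

As $\beta\to0$, we have $1-v\le r^2/\sigma^2$ and $\langle r^2\rangle=O(|\beta|^2)$. Collecting the terms in $1/t$ in (12) gives
$$t=1+O(|\beta|^2).\tag{13}$$

**Step 3: Improvement.** Completing the square gives
$$P=U+\varrho k'k'^\top+T_{k'}^\top PT_{k'}+h\,(2/t-1)(k'-k)(k'-k)^\top .$$
Thus $P\succ T_{k'}^\top PT_{k'}$, and $k'$ is stabilizing. Subtracting the Lyapunov equation for its value matrix $P'$ yields
$$P-P'\succeq(\sqrt3-1)\,\varrho\,(k'-k)(k'-k)^\top.\tag{14}$$
The average cost, $\operatorname{tr}(P(W+bb^\top))+\varrho$, strictly decreases.

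**Step 4: Convergence.** Suppose the optimum $k^\star$ is not reached in finitely many rounds. By (14), $P_j$ decreases to some $P_\infty\succeq U$, and $k_{j+1}-k_j\to0$.

The covariances $S_j$ are bounded, because $\operatorname{tr}(US_j)$ is at most the initial cost. Hence $\beta_j\to0$, and (13) gives $t_j\to1$ and $\hat k_j-k_j\to0$. It follows that $P_\infty$ solves the Riccati equation. Its positive definite solution is unique, so $k_j\to k^\star$.

Finally, $P$ is smooth in $k$ and minimal at $k^\star$, so $\hat k-k^\star=O(|k-k^\star|^2)$. By (13), $k'-\hat k=O(|k-k^\star|^3)$. The convergence is therefore quadratic. ∎

### A.8 Proof of Proposition 6.2

We use the sign-change argument of Karlin and Novikoff (1963).

**Step 1: Orthogonality.** Put $H(y)=(r-y)w(L)e^L$ and $C=\int H\phi$. Condition (6) says $\int yH\phi=0$. Hence $rC=\int(r-y)H\phi>0$, and $C-H$ is orthogonal to all affine functions in $L^2(\phi)$.

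**Step 2: Two sign changes.** Since $H^+$ is log-concave, $I=\{H>C\}$ is an interval in $(-\infty,r)$. It has nonempty interior, because $C-H$ has mean zero and is positive beyond $r$. It is bounded, because otherwise $(y-\sup I)(C-H)$ would be nonnegative with positive mean.

Let $\ell$ be the affine function that agrees with $a$ at the ends of $I$. Concavity gives $(C-H)(a-\ell)\le0$ almost everywhere. The radial component is therefore
$$-\int Ha\phi=\int(C-H)(a-\ell)\phi\le0,$$
with equality when $a$ is linear.

**Step 3: PPO-Clip.** Beyond the samples selected by $w$, PPO keeps those with $A>0$ and $L<\log(1-\epsilon)$, and those with $A<0$ and $L>\log(1+\epsilon)$. The radial score is $(L-K)/r$, so both groups pull inward when $K\le\log(1+\epsilon)$. Both groups are empty for $A=\theta\cdot x=L+K$.

With $K=c\epsilon$ for fixed $c>0$, the integral in (6) equals $2\epsilon^3(1/3-c^2+o(1))$. It therefore changes sign at some $c=1/\sqrt3+o(1)$. ∎
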